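# Joint Parameter and State Estimation of Discrete-Time Nonlinear Systems: Removing Additive Light-Tailed I.I.D. Sensor Noise from the Parameter Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing supervisory observers estimate the parameters of a nonlinear system up to a margin that grows with the measurement noise. We show that additive, zero-mean, i.i.d. sensor noise can be removed from this margin when all its exponential moments are finite. Its distribution and magnitude may be unknown, and the input and the other disturbances may depend on past noise. We assume bounded trajectories, a compact parameter set, continuous input-to-state stable observers and persistence of excitation. A first scheme reaches, in almost surely finite time, any prescribed margin plus a term due to the other disturbances. It also keeps a worst-case guarantee if the sensor noise is merely bounded. A second scheme makes the prescribed margin vanish, and is strongly consistent when there are no other disturbances. The state bound retains a sensor noise term, which cannot be avoided in general. Counterexamples show that every estimator can fail under Laplace noise in closed loop, and that the convergence time can be exponential in the inverse margin.

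## I. Introduction

Estimating the parameters of a nonlinear system together with its state is difficult even when good state observers exist for each fixed parameter value. The supervisory observer of Chong, Nešić, Postoyan and Kuhlmann [2] runs such observers for a number of parameter samples and selects one according to its output error. Later versions sample adaptively [3] or track slowly varying parameters [4]. Meijer et al. [1] treated discrete-time systems with bounded process noise $v$ and measurement noise $w$. Their main theorem gives, for enough observers and after a finite time,

$$\|\tilde p_k\|\le \nu_{\tilde p}+\upsilon_{\tilde p}(\|\{v_j\}\|)+\omega_{\tilde p}(\|\{w_j\}\|), \tag{1}$$

and a corresponding bound on the state error. Only $\nu_{\tilde p}$ can be reduced by design. They propose stochastic noise models as a way to do better, at the price of the worst-case guarantee.

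Averaging the output errors for longer does not suffice. Take $x_{k+1}=px_k+1$ with $p=1/2$ and $x_k\equiv2$, measured with zero-mean i.i.d. noise of variance $s^2$. The observer $\hat x_{k+1}=qy_k+1$ has its smallest mean-square output error at $q=2/(4+s^2)$, which differs from $p$.

Known consistency results need structure that is absent from [1]. Prediction-error methods rely on a correctly specified predictor with fading memory [5]. Maximum likelihood is consistent for certain chaotic systems, given a model of the noise and mixing conditions [6]. Least-squares fitting of trajectories is consistent for families of zero entropy and can fail otherwise [7]. Lalley [8] and Lalley and Nobel [9] denoise orbits of expansive maps when the noise is bounded and small. They also show that denoising can be impossible under Gaussian noise, and [9] asks whether estimation remains possible in such cases. The closest result on unknown noise laws is that of Gassiat, Le Corff and Lehéricy [10], who recover the distribution of a signal with dependent components. They require the signal to be independent of the noise, which excludes feedback.

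In this paper, we add to the output in [1] a zero-mean i.i.d. noise $e$ with all exponential moments finite, and construct a supervisory observer for which (1) holds **with no term in $e$**. The gains and the required number of observers do not depend on the law of $e$. The plant may be partially observed, chaotic or in closed loop, and $v$ and $w$ may react to past noise. If $e$ is only bounded, the same scheme satisfies a worst-case bound of the form (1), so that guarantee is kept. Compared with [1], we additionally assume that the observer map is continuous, and we weaken the persistence of excitation (PE) condition.

The scheme forms weighted averages of past data windows. Most of these averages are close to a single stretch of the data without $e$, and the observers are run on them. Averaging windows goes back to [8], and using past data to avoid bias is the instrumental variable principle [11]. The concentration of a measure under exponential weights is the idea behind stochastic localization [12]. Our weights decrease geometrically in strength along the window, which is what allows feedback. The construction is computationally very expensive, and its purpose is to establish which margins are attainable.

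Section II states the problem. Sections III and IV treat static and dynamic sampling. Section V contains an application and the counterexamples, and Section VI concludes. The proofs are collected in the Appendix.

**Notation.** We write $\|\cdot\|$ for the maximum norm and $\|\{x_j\}\|=\sup_j\|x_j\|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Probability and expectation are denoted by $\Pr$ and $\mathrm E$.

## II. Problem definition

We study the system

$$x_{k+1}=f(x_k,p,u_k,v_k),\qquad z_k=h(x_k,p,u_k,w_k),\qquad y_k=z_k+e_k, \tag{2}$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $y_k\in\mathbb R^{n_y}$ and $h$ locally Lipschitz. The measured data are $b_k=(u_k,y_k)$. We call $\zeta_k=(u_k,z_k)$ the *clean data*, and write $b^t=(b_t,b_{t+1},\dots)$ and $\zeta^t=(\zeta_t,\zeta_{t+1},\dots)$. The system of [1] is the case $e\equiv0$.

**Assumption 1.** For all $k$, $\|u_k\|\le\Delta_u$, $\|v_k\|\le\Delta_v$ and $\|w_k\|\le\Delta_w$.

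**Assumption 2.** The unknown constant $p$ lies in a known compact set $\mathbb P\subset\mathbb R^{n_p}$.

**Assumption 3.** For all $k$, $\|x_k\|\le K_x$.

**Assumption W.** There is a filtration $(\mathcal F_k)_{k\ge-1}$ such that $x_k,u_k,w_k$ are $\mathcal F_{k-1}$-measurable, while $e_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. The $e_k$ are identically distributed, $\mathrm Ee_0=0$, and $\mathrm E\exp(c\|e_0\|)<\infty$ for every $c>0$.

Assumption W covers all centered bounded or Gaussian laws. It allows $u_k$ and $w_k$ to depend on $e_0,\dots,e_{k-1}$, and $v_k$ to depend on $e_0,\dots,e_k$. The numbered assumptions are understood along each sample path, with deterministic constants and comparison functions. We put

$$d=\max\{\|\{v_j\}\|,\|\{w_j\}\|\}.$$

The goal is a parameter margin that depends on the disturbances only through $d$.

## III. Supervisory observer: static sampling policy

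### A. Multi-observer

Choose samples $\hat p_1,\dots,\hat p_N\in\mathbb P$ such that $\rho_N:=\max_{q\in\mathbb P}\min_i\|\hat p_i-q\|$ tends to zero as $N\to\infty$. A *record* is a sequence $r$ of input-output pairs $r_j=(\bar u_j,\bar y_j)$. The observer with parameter $q\in\mathbb P$, started at $X_0=\xi$ and driven by $r$, has state $X_j(\xi,q,r)$ and output error $Y_j(\xi,q,r)$ given by

$$X_{j+1}=\hat f(X_j,q,\bar u_j,\bar y_j),\qquad Y_j=h(X_j,q,\bar u_j,0)-\bar y_j. \tag{3}$$

**Assumption 4.** The map $\hat f$ is continuous. There are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, a function $V$ continuous in its second argument, and a continuous $\sigma\ge0$ with $\sigma(0,0,0,0,x,u)=0$, such that

$$\begin{aligned}
&\alpha_1(\|\tilde x\|)\le V(q,\tilde x)\le\alpha_2(\|\tilde x\|),\\
&V(q,\tilde x^+)\le V(q,\tilde x)-\alpha_3(\|\tilde x\|)+\sigma(q-p,v,w,e,x,u)
\end{aligned}\tag{4}$$

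for all $p,q\in\mathbb P$ and all $x,\tilde x,u,v,w,e$, where $\tilde x^+=\hat f(x+\tilde x,q,u,h(x,p,u,w)+e)-f(x,p,u,v)$.

Apart from the continuity of $\hat f$, this is [1, Assumption 4] for the measurement noise $(w,e)$. If $e\equiv0$, it is needed only for $e=0$.

**Assumption 5.** There are $N_{\rm pe}\ge1$, $\Delta_{\tilde x}\ge0$ and $\alpha,\varrho\in\mathcal K_\infty$ such that, for each $q\in\mathbb P$, some $\xi$ with $\|\xi-x_0\|\le\Delta_{\tilde x}$ satisfies

$$\sum_{j=k-N_{\rm pe}}^{k-1}\|Y_j(\xi,q,\zeta^0)\|^2\ge\alpha(\|q-p\|)-\varrho(d),\qquad k\ge N_{\rm pe}. \tag{5}$$

**Remark 1.** Condition (5) concerns the clean data only. The PE condition of [1] asks for it without $\varrho$ and for all initial errors. The slack matters when $w$ enters additively, $\Delta_w>0$ and $p$ is not isolated in $\mathbb P$. For a given input, take $q$ near $p$, $\xi=x_0$ and $v=0$. For $j<N_{\rm pe}$, let $w_j$ be the difference between the noise-free outputs for $q$ and $p$. This noise is admissible, and the sum in (5) is zero at $k=N_{\rm pe}$.

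### B. Reconstructed records

Fix an integer $n\ge2$, and let $m=n_u+n_y$ and $D=2nm$. The window starting at time $t$ is

$$c_t=(u_t,y_t,\dots,u_{t+2n-1},y_{t+2n-1})\in\mathbb R^D,$$

with entries $c_{t,1},\dots,c_{t,D}$. Exactly $l_j=jm+n_u$ entries precede $y_{t+j}$. With $s_l=n^{5(D-l+1)}$, define a finite set of exponents and the associated weights by

$$\Theta_n=\{(a_1s_1,\dots,a_Ds_D):a_1,\dots,a_D\in\{1,\dots,n^3\}\}, \tag{6}$$

$$W_{t,l}(\theta)=\exp\Big(\sum_{i\le l}\theta_ic_{t,i}\Big),\qquad\theta\in\Theta_n. \tag{7}$$

At time $k\ge2n$, each $\theta\in\Theta_n$ produces a record $r(k,\theta)$ of length $n$:

$$r_{j-n}(k,\theta)=\frac{\sum_{t=0}^{k-2n}W_{t,l_j}(\theta)\,b_{t+j}}{\sum_{t=0}^{k-2n}W_{t,l_j}(\theta)},\qquad n\le j<2n. \tag{8}$$

These finitely many sums can be updated recursively.

The weight of $y_{t+j}$ involves only entries that precede it, so $e_{t+j}$ averages out. For most $\theta$, the weights concentrate on windows with nearly the same clean past. By Assumption 4, such windows also have nearly the same next clean output when $d$ is small.

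### C. Supervisor

Fix $\lambda\in(0,1)$. On a record of length $n$, we evaluate the monitoring signal of [1],

$$\mu(q,r)=\sum_{j=0}^{n-1}\lambda^{n-1-j}\|Y_j(0,q,r)\|^2. \tag{9}$$

The supervisor selects

$$\pi_k\in\arg\min_{1\le i\le N}\ \operatorname*{median}_{\theta\in\Theta_n}\ \mu\big(\hat p_i,r(k,\theta)\big), \tag{10}$$

where the median is the $\lceil|\Theta_n|/2\rceil$-th smallest value. The parameter estimate is $\hat p_{\pi_k}$. The state estimate comes from running the selected observer on the last $n$ measurements:

$$\hat x_k=X_n(0,\hat p_{\pi_k},b^{k-n}). \tag{11}$$

The errors are $\tilde p_k=\hat p_{\pi_k}-p$ and $\tilde x_k=\hat x_k-x_k$.

### D. Convergence guarantees

By the *problem data* we mean $f,h,\hat f,\mathbb P,\lambda$, the sampling scheme, and the constants and functions in Assumptions 1–5. The law of $e_0$ is not included. Let $\gamma\in\mathcal K_\infty$ be the input-to-state gain of the observers, given by Lemma 1.

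**Theorem 1.** *Suppose that Assumptions 1–5 hold. There are $\upsilon_{\tilde p},\omega_{\tilde p},\upsilon_{\tilde x},\omega_{\tilde x}\in\mathcal K_\infty$, depending only on the problem data, with the following property. For any $\nu_{\tilde p},\nu_{\tilde x}>0$ there are $N^\star,n^\star$, depending only on these margins and the problem data, such that the scheme (6)–(11) with $N\ge N^\star$ and $n\ge n^\star$ satisfies (i) and (ii).*

*(i) Under Assumption W, there is a random time $M$, with finite moments of all orders, such that for all $k\ge M$*

$$\|\tilde p_k\|\le\nu_{\tilde p}+\upsilon_{\tilde p}(\|\{v_j\}\|)+\omega_{\tilde p}(\|\{w_j\}\|), \tag{12}$$

$$\|\tilde x_k\|\le\nu_{\tilde x}+\upsilon_{\tilde x}(\|\{v_j\}\|)+\omega_{\tilde x}(\|\{w_j\}\|)+\gamma\Big(\max_{k-n\le j<k}\|e_j\|\Big). \tag{13}$$

*(ii) For every bounded sequence $e$, without Assumption W, (12) and (13) hold for all $k\ge2n$ with $\|\{w_j\}\|$ replaced by $\max\{\|\{w_j\}\|,\|\{e_j\}\|\}$.*

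For $e\equiv0$, part (ii) gives the error bounds of [1, Theorem 1]. By part (i), the law of $e_0$ affects the parameter guarantee only through the waiting time. The last term of (13) is the one that Lemma 1 gives for an observer that knows $p$. The scheme does not need to know how the measurement noise splits into $w$ and $e$.

## IV. Supervisory observer: dynamic sampling policy

### A. Dynamic sampling policy

We now refine the samples and lengthen the records on-line. Let $B_n=n^{10nm+5}$. At time $k$, let $n_k$ be the largest $n\ge2$ such that

$$40\,nB_n\Big(1+\max_{t<k}\|y_t\|\Big)\le\log k. \tag{14}$$

Apply (6)–(11) to the stored data with $N=n=n_k$. If no such $n$ exists, the estimates are arbitrary. Unlike the zoom-in policy of [1], this rule uses no noise level and no gain function. It does not use the PE constants either.

### B. Convergence guarantees

**Theorem 2.** *Suppose that Assumptions 1–5 and W hold. With the policy (14) and the gains of Theorem 1, almost surely*

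$$\limsup_{k\to\infty}\|\tilde p_k\|\le\upsilon_{\tilde p}(\|\{v_j\}\|)+\omega_{\tilde p}(\|\{w_j\}\|),$$

$$\limsup_{k\to\infty}\Big[\|\tilde x_k\|-\gamma\Big(\max_{k-n_k\le j<k}\|e_j\|\Big)\Big]\le\upsilon_{\tilde x}(\|\{v_j\}\|)+\omega_{\tilde x}(\|\{w_j\}\|).$$

*In particular, if $v\equiv0$ and $w\equiv0$, the parameter estimate converges to $p$ almost surely.*

## V. Case studies

### A. The example of Meijer et al.

With the added noise $e$, the example in [1] reads

$$x_{k+1}=\begin{bmatrix}1&T_s\\0&1\end{bmatrix}x_k+T_sp\begin{bmatrix}1/2\\1\end{bmatrix}\sin(x_{k,1}+x_{k,2})+T_s\begin{bmatrix}1+p\\1-p\end{bmatrix}(u_k+v_k), \tag{15}$$

with $y_k=x_k+w_k+e_k$, $T_s>0$ and $\mathbb P=[1,50]$.

**Proposition 1.** *For (15), the observer $\hat f(\hat x,q,u,y)=f(y,q,u,0)$ satisfies Assumption 4. Assumption 5 holds if there are $N_u\ge1$ and $\underline u>0$ such that $\sum_{j=k}^{k+N_u-1}u_j^2\ge\underline u$ for all $k$.*

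Theorems 1 and 2 therefore apply to bounded solutions of (15) with such bounded inputs, including inputs generated by feedback.

### B. Limits for arbitrary estimators

The terms in $v$ and $w$ cannot be removed from (12), even for zero-mean i.i.d. disturbances. Take $x_{k+1}=p+v_k^2$, $z_k=x_k+w_k^2$, $\mathbb P=[0,1]$ and $\hat f=q$, which satisfy Assumptions 4 and 5. For $0<a\le1$ and suitable $x_0$, the three cases $(p,v_k,w_k)=(a^2,0,0)$, $(0,\pm a,0)$ and $(0,0,\pm a)$ all give $z_k\equiv a^2$.

Parts (b)–(d) below concern the following system on $\mathbb C\cong\mathbb R^2$, with $\mathbb P=\{0\}\cup\{\pm2^{-i}:i\ge2\}$:

$$x_{k+1}=p\left(\frac{x_k}{\max\{|x_k|,|p|\}}\right)^{1/|p|},\qquad y_k=(x_k+e_k,|p|),\qquad|x_0|=|p|. \tag{16}$$

For $p=0$ we set $x_{k+1}=0$.

**Proposition 2.** *All systems below satisfy Assumptions 1–5 with $v\equiv0$ and $w\equiv0$.*

*(a) Let $e$ be i.i.d. with two independent Laplace components of any scale $a>0$. There is a closed-loop system with $\mathbb P=\{-1,1\}$ and a random initial state, satisfying Assumption W except for the exponential moments, whose measured data have the same law for both parameters.*

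*(b) For (16), no parameter estimator is consistent for all initial states and all independent zero-mean noise sequences bounded by $2$.*

*(c) Let $e$ in (16) be i.i.d. standard Gaussian, and let $\delta=2^{-i}$ with $i\ge2$. If an estimator based on $k$ measurements has error less than $\delta$ with probability at least $3/4$, for $p=\pm\delta$ and all initial states, then $k\ge\delta^{-1/\delta}/20$.*

*(d) With this noise, known $p=\delta$ and $x_0$ uniform on its circle, every causal state estimator satisfies $\Pr(|\hat x_k-x_k|\ge\delta)\ge1/4$ at every $k$.*

Laplace noise has finite exponential moments of all orders $c<1/a$. By (a), "every $c>0$" in Assumption W therefore cannot be replaced by any bounded range of $c$. By (b), identical distribution cannot be dropped. By (c), no convergence time polynomial in the inverse margin is possible under our assumptions. Part (d) is a causal version of the negative results in [8], [9], and shows that (13) needs a term in $e$. For (16), then, the parameter can be recovered although the state cannot.

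## VI. Conclusions

For persistently excited systems with bounded trajectories and continuous input-to-state stable observers, additive zero-mean i.i.d. sensor noise with all exponential moments finite need not contribute to the parameter margin. This holds under feedback, for an unknown noise law, and together with a worst-case guarantee.

Our gains come from a compactness argument and are not explicit, and the set $\Theta_n$ is very large. The slow example (16) is continuous but not Lipschitz. Finding efficient schemes and optimal rates for smoother systems remains open here.

## Appendix

### Proof of Theorem 1

We use five lemmas. Unless stated otherwise, constants depend only on the problem data. Fix $R\ge1$ such that $\|\zeta_k\|\le R-1$ for all $k$. Let $\ell_h$ be a Lipschitz constant of $h$ on a compact set containing all arguments used below.

**Lemma 1.** *There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $\xi,q,t,j$,*

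$$\|X_j(\xi,q,\zeta^t)-x_{t+j}\|\le\beta(\|\xi-x_t\|,j)+\gamma(\|q-p\|)+\gamma(d). \tag{17}$$

*The same holds with $b^t$ in place of $\zeta^t$ after adding $\gamma(\max_{t\le i<t+j}\|e_i\|)$. Moreover, if a record $r$ satisfies $Y_j(\chi,q,r)=0$ for $j<L$, then $\|X_j(\xi,q,r)-X_j(\chi,q,r)\|\le\beta(\|\xi-\chi\|,j)$ for $j\le L$.*

*Proof.* The first two claims are [1, Lemma 1], applied from time $t$. For bounded $(x,u)$, the function $\sigma$ is dominated by a $\mathcal K_\infty$-function of $\|(q-p,v,w,e)\|$. The Lyapunov criterion for input-to-state stability [13, Lemma 3.5] then gives $\beta$ and $\gamma$ in terms of the comparison functions alone.

For the last claim, (4) with $\tilde x=0$, $p=q$ and no noise gives $\hat f(x,q,u,h(x,q,u,0))=f(x,q,u,0)$. Hence $X_j(\chi,q,r)$ is a noise-free solution of (2) with parameter $q$ and data $r$. Along it, (4) applies with $\sigma=0$. ∎

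Write $c_t=c_t^\circ+\varepsilon_t$, where $c_t^\circ$ is the window of clean data. Entry $l$ belongs to time $t+j(l)$, where $j(l)=\lfloor(l-1)/m\rfloor$. Let $\mathrm A$ denote the uniform average over $t\in\{0,\dots,k-2n\}$. For a given $\theta$, let $Q_l$ be the probability measure on this set proportional to $W_{t,l}(\theta)$, with expectation $Q_l[\cdot]$. For $l\le l'$, define

$$U_{t,l}(s)=\exp\Big(\sum_{i<l}\theta_ic^\circ_{t,i}+s\,c^\circ_{t,l}+\sum_{i:\,j(i)<j(l)}\theta_i\varepsilon_{t,i}\Big),$$

$$Z_{t,l,l'}=\exp\Big(\sum_{i\le l':\,j(i)\ge j(l)}\theta_i\varepsilon_{t,i}\Big).$$

We omit $t$ inside averages. Consider the condition

$$\frac{\mathrm A[U_l(\theta_l\pm s_l)Z_{l,l'}]}{\mathrm A[U_l(\theta_l)Z_{l,l'}]}\le4\,\frac{\mathrm A[U_l(\theta_l\pm s_l)]}{\mathrm A[U_l(\theta_l)]}\qquad\text{for all }\theta\in\Theta_n,\ l\le l'. \tag{18}$$

**Lemma 2.** *Let $n>16Rm$ and $k\ge2n$, and suppose that (18) holds. For more than half of the $\theta\in\Theta_n$, there is an index $t^\ast$ such that*

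$$Q_l\big\{t:|c^\circ_{t,i}-c^\circ_{t^\ast,i}|\le4/n\text{ for all }i\le l\big\}\ge1-1/n,\qquad1\le l\le D. \tag{19}$$

*This holds for any decomposition $c_t=c_t^\circ+\varepsilon_t$ with $\|c_t^\circ\|\le R$.*

*Proof.* The function $\Lambda_l(s)=\log\mathrm A[U_l(s)]$ is convex, satisfies $|\Lambda_l'|\le R$, and depends on $\theta$ only through $\theta_1,\dots,\theta_{l-1}$. Call $\theta$ *good* if

$$\Lambda_l'(\theta_l+s_l)-\Lambda_l'(\theta_l-s_l)\le1/n\qquad\text{for all }l.$$

Fix $\theta_1,\dots,\theta_{l-1}$. The left side is nonnegative, and its sum over $a_l=1,\dots,n^3$ telescopes to at most $4R$. Thus at most $4Rn$ values of $a_l$ violate the inequality. The fraction of $\theta$ that are not good is at most $4RD/n^2=8Rm/n<1/2$.

Let $\theta$ be good, and put $\bar c_l=\Lambda_l'(\theta_l)$. For $l\le l'$,

$$W_{t,l'}=U_{t,l}(\theta_l)\,Z_{t,l,l'}\,\exp\Big(\sum_{l<i\le l'}\theta_ic^\circ_{t,i}\Big).$$

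The last exponent has absolute value at most $Rn^3s_l/(n^5-1)\le s_l/(8n)$. By (18) and convexity,

$$\begin{aligned}
Q_{l'}\big[\exp(\pm s_l(c_l^\circ-\bar c_l))\big]
&\le4\exp\Big(\frac{s_l}{4n}+\Lambda_l(\theta_l\pm s_l)-\Lambda_l(\theta_l)\mp s_l\bar c_l\Big)\\
&\le4\exp\Big(\frac{5s_l}{4n}\Big).
\end{aligned}$$

Since $s_l\ge n^5$, Markov's inequality gives $Q_{l'}\{|c_l^\circ-\bar c_l|>2/n\}\le8\exp(-n^4/2)$. A union bound yields, for every $l'$,

$$Q_{l'}\{|c_l^\circ-\bar c_l|\le2/n\text{ for all }l\le l'\}\ge1-8D\exp(-n^4/2)\ge1-1/n,$$

where we used $8D\le n^2$. For $l'=D$ this event is nonempty. Take $t^\ast$ in it and apply the triangle inequality. ∎

Call a record $r$ of length $n$ *$s$-accurate* if some $t$ satisfies $\|r_j-\zeta_{t+j}\|\le s$ for all $j<n$. Let $\iota_k$ be the maximum of $\|Q_{l_j}[e_{t+j}]\|$ over $\theta\in\Theta_n$ and $n\le j<2n$.

**Lemma 3.** *There are $\delta_n\to0$ and $\varphi\in\mathcal K_\infty$ such that, for $n>16Rm$ and $k\ge2n$, more than half of the records $r(k,\theta)$ are $s$-accurate, with*

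*(a) $s=\delta_n+\varphi(d)+\iota_k$, if (18) holds;*

*(b) $s=\delta_n+\varphi(\max\{d,\|\{e_j\}\|\})$, if $\|\{e_j\}\|\le1$.*

*Proof.* For $1\le T\le n$, define the predictor $G_T(p,r)=h(X_T(0,p,r),p,\bar u_T,0)$. It depends only on $p,r_0,\dots,r_{T-1},\bar u_T$. Let $o_T$ be its modulus of continuity for $p\in\mathbb P$ and entries bounded by $R$. For $n\le j<2n$, Lemma 1 gives

$$\|z_{t+j}-G_T(p,\zeta^{t+j-T})\|\le\ell_h\big(\beta(K_x,T)+\gamma(d)+d\big). \tag{20}$$

The data used by this predictor are among the first $l_j$ entries of $c_t^\circ$.

Take $\theta$ and $t^\ast$ from Lemma 2. For $t$ in the event (19) with $l=l_j$, apply (20) at both $t$ and $t^\ast$ to obtain

$$\|\zeta_{t+j}-\zeta_{t^\ast+j}\|\le4/n+o_T(4/n)+2\ell_h\big(\beta(K_x,T)+\gamma(d)+d\big).$$

The other indices have total weight at most $1/n$, and for them this distance is at most $2R$. Since $r_{j-n}(k,\theta)=Q_{l_j}[\zeta_{t+j}+(0,e_{t+j})]$, part (a) follows with

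$$\delta_n=\frac{4+2R}{n}+\min_{1\le T\le n}\{o_T(4/n)+2\ell_h\beta(K_x,T)\},\qquad\varphi(s)=2\ell_h(2\gamma(s)+s)+3s.$$

Letting first $n$ and then $T$ tend to infinity shows that $\delta_n\to0$.

For (b), apply Lemma 2 with $c_t^\circ=c_t$ and $\varepsilon_t=0$, for which (18) is trivial. Write $\bar e=\|\{e_j\}\|$. By Lemma 1, (20) holds for $y$ and $b$ after adding $\ell_h\gamma(\bar e)+\bar e$. The same argument now compares the record with $b^{t^\ast+n}$, which is within $\bar e$ of $\zeta^{t^\ast+n}$. The function $\varphi$ covers the additional terms. ∎

The next lemma verifies (18). Let $\tau_{k,n}=(\log k)/(40B_n)$.

**Lemma 4.** *Under Assumption W, for all sufficiently large $k$ there is an event $\Omega_k$, of probability at least $1-\exp(-\sqrt k)$, on which the following holds. For every $n\ge2$ with $\tau_{k,n}\ge\max\{R,\max_{t<k}\|e_t\|\}$, condition (18) is satisfied and*

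$$\iota_k\le k^{-1/20}+\mathrm E\big[\|e_0\|\mathbf 1\{\|e_0\|>\tau_{k,n}\}\big]. \tag{21}$$

*Proof.* Fix $n$ with $\tau:=\tau_{k,n}\ge R$. Then $n,D,|\Theta_n|\le B_n\le\log k$. In the definitions of $U$, $Z$ and $W$, replace $e_t$ by $e_t'=e_t\mathbf 1\{\|e_t\|\le\tau\}$ and leave $c_t^\circ$ unchanged. This has no effect when $\max_{t<k}\|e_t\|\le\tau$.

We have $\sum_i\theta_i+s_1\le(2n^3+1)s_1\le B_n$. Hence $W_{t,l}$, $Z_{t,l,l'}/\mathrm EZ_{t,l,l'}$ and $U_{t,l}(s)$, for $s\in\{\theta_l,\theta_l\pm s_l\}$, all lie in $[k^{-1/20},k^{1/20}]$. Let $S_t$ be one of the variables

$$U_{t,l}(s)\Big(\frac{Z_{t,l,l'}}{\mathrm EZ_{t,l,l'}}-1\Big),$$

or a component of $W_{t,l_j}(e'_{t+j}-\mathrm Ee_0')$. Since $2\tau\le k^{1/20}$, we have $|S_t|\le k^{1/10}$.

The variable $U_{t,l}(s)$ is $\mathcal F_{t+j(l)-1}$-measurable, and $Z_{t,l,l'}$ is independent of that $\sigma$-field. Likewise, $W_{t,l_j}$ is $\mathcal F_{t+j-1}$-measurable and $e'_{t+j}$ is independent of $\mathcal F_{t+j-1}$. Thus $\mathrm E[S_t\mid\mathcal F_{t-1}]=0$. Also, $S_t$ is $\mathcal F_{t+2n-1}$-measurable. Along each residue class of $t$ modulo $2n$, the $S_t$ are therefore martingale differences.

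By Azuma's inequality [14], a sum of at most $K$ martingale differences bounded by $C$ exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2KC^2))$. With $K=k-2n+1\ge k/2$, this gives

$$\Pr\big(|\mathrm A[S]|>k^{-1/10}\big)\le4n\exp\Big(-\frac{k^{3/5}}{16n^2}\Big).$$

Over all $n$ under consideration, there are at most $4(\log k)^4$ such averages. Let $\Omega_k$ be the event that none exceeds $k^{-1/10}$ in absolute value. For large $k$, it has the claimed probability.

On $\Omega_k$, dividing by $\mathrm A[U_l(s)]\ge k^{-1/20}$ gives

$$\left|\frac{\mathrm A[U_l(s)Z_{l,l'}]}{\mathrm A[U_l(s)]\;\mathrm EZ_{0,l,l'}}-1\right|\le k^{-1/20}\le\frac12.$$

Here we used that $\mathrm EZ_{t,l,l'}$ does not depend on $t$, because the noise is identically distributed. This proves (18). Dividing the remaining averages by $\mathrm A[W_{l_j}]$ gives $\iota_k\le k^{-1/20}+\|\mathrm Ee_0'\|$, and (21) follows from $\mathrm Ee_0=0$. ∎

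It remains to study the monitoring signal on an accurate record. Assumption 5 concerns observers started at time zero and driven by exact clean data, so it does not apply directly.

**Lemma 5.** *For every $\epsilon>0$ there are $\mu^\ast,\eta>0$ such that, if $d\le\eta$, $n\ge1/\eta$ and $r$ is $\eta$-accurate, then*

$$\|q-p\|>\epsilon\ \Rightarrow\ \mu(q,r)>\mu^\ast,\qquad\|q-p\|\le\eta\ \Rightarrow\ \mu(q,r)\le\mu^\ast.$$

*Proof.* We first bound the observer states. Let

$$K_1=K_x+\gamma(\operatorname{diam}\mathbb P)+\gamma(\max\{\Delta_v,\Delta_w\})+2,$$

and choose $T_0\ge1$ with $\beta(K_1+K_x,T_0)\le1$. By (17), $\|\xi\|\le K_1$ implies $\|X_{T_0}(\xi,q,\zeta^t)\|\le K_1-1$. By uniform continuity, this norm is at most $K_1$ when the data are perturbed by at most some $\eta_0\in(0,1]$.

On an $\eta_0$-accurate record, induction therefore gives $\|X_j(0,q,r)\|\le K_1$ at all multiples $j$ of $T_0$. By continuity, all intermediate states are bounded by a constant $K_2$ independent of $n$. Using (17), enlarge $K_2$ so that it also bounds $K_x$ and the states of the observers in Assumption 5.

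For the first implication, choose $L\ge N_{\rm pe}$ such that

$$N_{\rm pe}\,\ell_h^2\,\beta(2K_2,L-N_{\rm pe})^2\le\alpha(\epsilon)/2.$$

Suppose that no $\mu^\ast,\eta$ work. Then there is a sequence of instances with the same problem data in which $\|q-p\|>\epsilon$ and $n\to\infty$, while $d$, $\mu(q,r)$ and the distance from $r$ to its matching clean stretch $\zeta^t$ tend to zero. Pass to a subsequence along which:

- $q$ converges to some $q^\ast$;
- the last $L$ entries of $r$, and hence those of the matching stretch, converge to a record $r^\ast$;
- $X_{n-L}(0,q,r)$ converges to some $\chi$;
- the state at time $t+n-L$ of the observer in Assumption 5 converges to some $\xi$.

Since $\lambda>0$ and $\mu(q,r)\to0$, continuity gives $Y_j(\chi,q^\ast,r^\ast)=0$ for $j<L$. The last part of Lemma 1 then yields

$$\sum_{j=L-N_{\rm pe}}^{L-1}\|Y_j(\xi,q^\ast,r^\ast)\|^2\le\alpha(\epsilon)/2.$$

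Taking the limit in (5) at $k=t+n$ shows that the same sum is at least $\alpha(\epsilon)$. This contradiction provides $\mu^\ast$ and $\eta$.

For the second implication, put $\epsilon'=\sqrt{(1-\lambda)\mu^\ast/2}$. By (17), for some large $T$ and all small $\eta$, we have $\|Y_T(\xi,q,\zeta^t)\|\le\epsilon'/2$ whenever $\|\xi\|\le K_2$, $d\le\eta$ and $\|q-p\|\le\eta$. Apply this with $\xi=X_{j-T}(0,q,r)$ and use the uniform continuity of $Y_T$. After decreasing $\eta$, we get $\|Y_j(0,q,r)\|\le\epsilon'$ for $T\le j<n$.

These terms contribute at most $\mu^\ast/2$ to (9). The first $T$ terms contribute $O(\lambda^{n-T})$, which is at most $\mu^\ast/2$ after a further decrease of $\eta$. Decreasing $\eta$ preserves the first implication. ∎

We now prove the theorem. Given $\epsilon>0$, take $\mu^\ast,\eta$ from Lemma 5. Suppose that $\max\{d,1/n,\rho_N\}\le\eta$ and that more than half of the records are $\eta$-accurate. The median in (10) is then at most $\mu^\ast$ for the sample nearest to $p$. It exceeds $\mu^\ast$ for every sample farther than $\epsilon$ from $p$. Hence $\|\tilde p_k\|\le\epsilon$.

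By Lemma 3, the error thus tends to zero uniformly with the maxima in the two bounds below. It is also bounded by $\operatorname{diam}\mathbb P$. A bounded nondecreasing function that tends to zero at the origin has a $\mathcal K_\infty$ majorant. So there is $\kappa\in\mathcal K_\infty$, depending only on the problem data, such that for $k\ge2n$

$$\|\tilde p_k\|\le\kappa\big(\max\{d,1/n,\rho_N,\iota_k\}\big)\qquad\text{if (18) holds}, \tag{22}$$

$$\|\tilde p_k\|\le\kappa\big(\max\{d,1/n,\rho_N,\|\{e_j\}\|\}\big)\qquad\text{if $e$ is bounded}. \tag{23}$$

Lemma 1 also gives

$$\|\tilde x_k\|\le\beta(K_x,n)+\gamma(\|\tilde p_k\|)+\gamma(d)+\gamma\Big(\max_{k-n\le j<k}\|e_j\|\Big). \tag{24}$$

Set $\upsilon_{\tilde p}=\omega_{\tilde p}=\kappa$ and $\upsilon_{\tilde x}=\omega_{\tilde x}=\gamma\circ\kappa+\gamma$. Let $\nu=\min\{\nu_{\tilde p},\gamma^{-1}(\nu_{\tilde x}/2)\}$. Choose $N^\star$ and $n^\star>16Rm$ so that

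$$\max\{1/n,\rho_N\}\le\kappa^{-1}(\nu),\qquad\beta(K_x,n)\le\nu_{\tilde x}/2$$

for all $N\ge N^\star$ and $n\ge n^\star$. Part (ii) follows from (23) and (24).

For (i), fix $n$. For every $c>0$,

$$\Pr\Big(\max_{t<k}\|e_t\|>\tau_{k,n}\Big)\le k^{1-c/(40B_n)}\,\mathrm E\exp(c\|e_0\|).$$

The right side of (21) tends to zero. By Lemma 4, the probability that (18) fails or that $\iota_k>\kappa^{-1}(\nu)$ therefore decays faster than every power of $k$. Let $M\ge2n$ be the first time from which neither happens again. A union bound shows that all moments of $M$ are finite. For $k\ge M$, (22) gives $\|\tilde p_k\|\le\max\{\nu,\kappa(d)\}$. This implies (12), and (24) then implies (13). ∎

### Proof of Theorem 2

For every $\epsilon>0$, Assumption W gives $\Pr(\|e_t\|>\epsilon\log t)=O(t^{-2})$. By the Borel–Cantelli lemma, $\max_{t<k}\|y_t\|=o(\log k)$ almost surely, and hence $n_k\to\infty$. The same lemma shows that $\Omega_k$ occurs for all large $k$, almost surely.

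Once $n_k\ge R$, (14) yields

$$\tau_{k,n_k}\ge n_k\Big(1+\max_{t<k}\|y_t\|\Big)\ge\max\Big\{R,\max_{t<k}\|e_t\|\Big\}.$$

Lemma 4 holds simultaneously for all such $n$, so it applies to the random value $n_k$. Since $\tau_{k,n_k}\to\infty$, condition (18) eventually holds and $\iota_k\to0$. Letting $k\to\infty$ in (22) and (24) proves both bounds. ∎

### Proof of Proposition 1

For some constant $c$, we have $\|\tilde x^+\|\le c\,(|v|+\|w\|+\|e\|+|q-p|(1+|u|))$. Thus (4) holds with $V=\|\tilde x\|$ and $\sigma$ equal to this bound.

On the clean data, $Y_{j+1}$ differs by at most $c'd$, for a constant $c'$, from

$$T_s(q-p)\left(\begin{bmatrix}1/2\\1\end{bmatrix}\sin(x_{j,1}+x_{j,2})+\begin{bmatrix}1\\-1\end{bmatrix}u_j\right).$$

Multiplying this vector by the row $[2\ \ {-1}]$ gives $3T_s(q-p)u_j$. Hence $\|Y_{j+1}\|+c'd\ge T_s|q-p||u_j|$. Squaring and summing gives (5) with $N_{\rm pe}=N_u+1$, $\alpha(s)=T_s^2\underline u\,s^2/2$ and $\varrho(s)=N_u(c's)^2$. ∎

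### Proof of Proposition 2

**Part (a).** The construction adapts posterior matching [15]. For $u\in\mathbb C\cong\mathbb R^2$, let $\Pi_u$ be the probability measure on the unit circle with density proportional to $\exp(-\|u-x\|_1/a)$. Let $F_u$ be the distribution function of its angle on $[0,2\pi]$, and define

$$\Phi_u(s\exp(\mathrm i\vartheta))=s\exp(2\pi\mathrm iF_u(\vartheta)),\qquad s\ge0.$$

The map $\Phi$ is jointly continuous. Each $\Phi_u$ preserves the modulus and sends $\Pi_u$ to the uniform law. The densities are bounded uniformly in $u$, so the $\Phi_u$ have a common Lipschitz constant $\ell$.

Let $\operatorname{sat}$ be the projection onto $[-1,1]^2$. Consider the system with state $(x^{(1)},x^{(2)})\in\mathbb C^2$ given by

$$x^{(1)}_{k+1}=p\,\Phi_{u_k}(x^{(2)}_k),\qquad x^{(2)}_{k+1}=x^{(1)}_k,\qquad y_k=x^{(1)}_k+e_k,\qquad u_{k+1}=\operatorname{sat}(y_k).$$

Let $u_0=0$, let $x_0^{(1)}$ be uniform on the unit circle, and let $x_0^{(2)}\sim\Pi_0$ be independent of it. Assumptions 1–3 hold.

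The observer $\hat f=(q\Phi_u(\hat x^{(2)}),y)$ satisfies (4) with

$$V=|\tilde x^{(1)}|+(\ell+1)|\tilde x^{(2)}|,\qquad\sigma=|q-p||x^{(2)}|+(\ell+1)|e|.$$

Started at $x_0$ on the clean data, it has $|Y_j|=|q-p|$ for $j\ge1$. So Assumption 5 holds with $N_{\rm pe}=2$.

We claim that, given $y_0,\dots,y_{k-1}$, the components of $x_k$ are independent, with $x_k^{(1)}$ uniform and $x_k^{(2)}\sim\Pi_{u_k}$. This is true for $k=0$. For $x$ on the unit circle,

$$\|y-x\|_1=\|y-\operatorname{sat}(y)\|_1+\|\operatorname{sat}(y)-x\|_1.$$

Observing $y_k$ therefore changes the law of $x_k^{(1)}$ to $\Pi_{u_{k+1}}$. It leaves the law of $x_k^{(2)}$ and the independence unchanged. Since $p\Phi_{u_k}(x_k^{(2)})$ is uniform, the claim follows by induction. Thus the outputs are i.i.d. with a law that does not depend on $p$, and the inputs are functions of the outputs.

**Assumptions for (16).** The map $f(x,p)$ is Lipschitz in $x$ for each $p$, and $|f(x,p)|\le|p|$. All nonzero points of $\mathbb P$ are isolated, so $f$ is bounded and uniformly continuous on $\mathbb C\times\mathbb P$. From now on, write $y_k$ for the complex part of the output. The observer $\hat f=f(y,q)$ satisfies (4) with $V=\|\tilde x\|$ and $\sigma$ given by a continuous modulus of continuity of $f$.

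Along solutions, $|x_k|=|p|$. If $|q|\ne|p|$, the last component of the output error has size at least $|q-p|/3$. If $q=-p$, its complex component has modulus $|q-p|$ for $j\ge1$. Hence (5) holds with $N_{\rm pe}=2$ and $\alpha(s)=s^2/9$.

For (b)–(d), let $p=\pm\delta$ and $g=1/\delta\ge4$, and let $x_0$ be uniform on the circle of radius $\delta$. The angle is multiplied by $g$ and shifted by $\arg p$ at each step, so every $x_j$ is uniform. Given $x_{j+1}$ and the outputs after time $j$, the state $x_j$ is uniform on a regular $g$-gon centered at zero.

**Part (b).** Given $x_0$, draw the $y_j$ independently, with

$$\Pr(y_j=s+\mathrm is'\mid x_0)=\tfrac14(1+s\operatorname{Re}x_j)(1+s'\operatorname{Im}x_j),\qquad s,s'\in\{-1,1\}.$$

For each $x_0$, the errors $e_j=y_j-x_j$ are independent, centered and bounded by $2$. The functions $\operatorname{Re}x$, $\operatorname{Im}x$ and their product average to zero on every centered regular $g$-gon. Thus $y_j$ is uniform on four points given the later outputs. The data have the same law for both signs of $p$, which rules out consistency for all $x_0$.

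**Part (c).** The density of $x+e_j$ relative to that of $e_j$ is $\exp(\langle x,y\rangle-\delta^2/2)$. For $l<g$, the function $\langle x,y\rangle^l$ has the same average on the $g$-gon as on the circle. The two averages of the density therefore differ by at most

$$2\sum_{l\ge g}\frac{(\delta|y|)^l}{l!}\le2\delta^g\exp|y|.$$

Let $P_\circ$ be the law of a uniform point on the circle plus the noise. Since $\mathrm E\exp|e_0|<5$, the law of $y_j$ given the later outputs is within $5\delta^g$ of $P_\circ$ in total variation. Coupling one output at a time, backwards from time $k-1$, shows that the law of $(y_0,\dots,y_{k-1})$ is within $5k\delta^g$ of $P_\circ^{\otimes k}$.

The laws for $p=\delta$ and $p=-\delta$ are thus at distance at most $10k\delta^g$. An estimator as in (c) forces this distance to be at least $1/2$, so $k\ge\delta^{-g}/20$.

**Part (d).** Rotate $x_0$ by the angle $\pi g^{-k}$. This preserves its law, replaces $x_k$ by $-x_k$, and moves $x_j$ by at most $\pi\delta g^{j-k}$ for $j\le k$. The two clean output sequences up to time $k$ are at Euclidean distance at most $\pi\delta(1-g^{-2})^{-1/2}<1$. By Pinsker's inequality, the corresponding Gaussian laws are within $1/2$ in total variation.

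No estimate is at distance less than $\delta$ from both $x_k$ and $-x_k$. The two error probabilities therefore sum to at least $1/2$, and averaging over $x_0$ proves (d). ∎
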